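# Minimax model selection with missing data via complete-data divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection for complete data when a part of every observation is missing. Unbiased criteria for the complete-data Kullback–Leibler risk require a correct model for the conditional distribution of the missing part, which the data cannot check. We let this distribution be arbitrary and determine how closely the best candidate can then be matched. Let $a$ be the largest ratio of missing to observed Fisher information, and let $R_*$ be $2n$ times the risk of the best candidate. For regular models whose dimension may grow with $n$, the optimal constant in an oracle inequality is $1+a$. For nested candidates, the risk $R_*^2/4$ is attainable however large $a$ is, and this is also optimal. A new averaging criterion comes arbitrarily close to both constants. For rules that select one of several nested models, the optimal bounds are $(1+a/2+\sqrt{a+a^2/4})R_*$ and $R_*^2$. They are attained by the criterion $\mathrm{AIC}_{x;y}$ of Shimodaira and Maeda, and every other weight on its missing-data penalty is strictly worse. The proofs rest on an exact maximization over the data manifold.

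## 1 Introduction

Let $x=(y,z)$ be the complete data, and suppose that we observe only $y_1,\ldots,y_n$, drawn independently from $q_y$. A model $p_x(\theta)=p_{z|y}(\theta)p_y(\theta)$ is given, with submodels $k=1,\ldots,K$ as candidates. Candidate $k$ has $d_k$ parameters, and its maximum likelihood estimator (MLE) $\hat\theta_k$ maximizes $\ell_y(\theta)=\sum_i\log p_y(y_i;\theta)$. When the unobserved variables are of interest, the natural loss is the Kullback–Leibler divergence $D_x$ from the true distribution $q_{z|y}q_y$ to the fitted one.

Let $I_y$ and $I_{z|y}$ be the Fisher information matrices of $p_y$ and $p_{z|y}$. Write $\hat\pi_k=\operatorname{tr}(I_{z|y}I_y^{-1})$, computed within candidate $k$ at $\hat\theta_k$. Three known criteria have the form
$$
\mathrm{IC}_\gamma(k)=-2\ell_y(\hat\theta_k)+2d_k+\gamma\hat\pi_k .
$$
The weight $\gamma=0$ gives AIC (Akaike, 1974). The weight $\gamma=2$ gives PDIO (Shimodaira, 1994), whose penalty is shared by $\mathrm{AIC}_{cd}$ (Cavanaugh and Shumway, 1998). The weight $\gamma=1$ gives $\mathrm{AIC}_{x;y}$ of Shimodaira and Maeda (2018). They derived it from an asymptotically unbiased risk estimator under the condition
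$$
q_{z|y}=p_{z|y}(\bar\theta_k), \tag{1}
$$
where $\bar\theta_k$ is the limit of $\hat\theta_k$. The extension by Imori and Shimodaira (2019) uses the same condition.

Condition (1) cannot be tested. It also cannot hold for two candidates whose limiting conditional distributions differ. Shimodaira and Maeda point out that without (1) their criterion estimates only a lower bound of the risk, and this leaves the quality of the selected model unknown. With complete data, AIC is justified by asymptotic efficiency: it performs as well as the best candidate (Shibata, 1981; Li, 1987). We ask what takes the place of that theorem when nothing is assumed about $q_{z|y}$.

Write $q$ for $q_{z|y}$, and put
$$
R(\hat\theta;q)=2n\,E\{D_x(q\,q_y;p_x(\hat\theta))\},\qquad R_k(q)=R(\hat\theta_k;q),\qquad R_*(q)=\min_kR_k(q).
$$
Let $a$ be the largest eigenvalue of $I_{z|y}I_y^{-1}$, so that $a/(1+a)$ is the fraction of missing information (Dempster, Laird and Rubin, 1977). Define
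$$
\kappa(a)=1+a/2+\sqrt{a+a^2/4}.
$$
Our main results are the following asymptotic risk bounds. Each holds for all $q$ at once.

| | Bound in terms of $a$ | Bound free of $a$ (nested candidates) |
|---|---|---|
| Arbitrary estimators | $(1+a)R_*$ | $R_*^2/4$ |
| Selection among nested candidates | $\kappa(a)R_*$ | $R_*^2$ |

None of the four constants can be reduced. The first row is approached by a new averaging criterion. The second row is attained by $\mathrm{AIC}_{x;y}$, and its optimality refers to guarantees that hold with probability tending to one. Thus the weight $\gamma=1$, obtained from (1), is also the minimax weight when (1) is dropped. For $a=0$, the bound $\kappa(a)R_*$ is asymptotic efficiency.

Oracle inequalities for indirect or incomplete observations usually concern a target that the observed distribution identifies; see Cavalier et al. (2002) and Liu and Zheng (2017). Here the risks themselves are not identified, as in the decision problems of Manski (2007). The closest precedent for the constant $1+a$ is Binev et al. (2017). They showed that an inf-sup constant, whose square corresponds to $1+a$, is optimal for noiseless recovery with one approximation space in a Hilbert space. Their treatment of nested spaces assumes that the approximation errors are known. Our averaging criterion combines the idea of Mallows averaging (Hansen, 2007) with that of $Q$-aggregation (Rigollet, 2012; Dai, Rigollet and Zhang, 2012; Bellec, 2018).

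Section 2 gives the regularity conditions, which place no restriction on $q$. Section 3 maximizes risk differences over $q$, and Section 4 obtains the worst-case risk ratio of any two candidates. The upper bounds are in Section 5 and the lower bounds in Section 6. Section 7 treats AIC and PDIO, and Section 8 concludes. The Appendix contains the proofs.

## 2 Incomplete-data divergence

The model, the candidates and $q_y$ may all depend on $n$. The parameter space $\Theta\subset\mathbb R^d$ is compact and convex, and the model densities are positive. Candidate $k$ is $\Theta\cap V_k$, where $V_1,\ldots,V_K$ are distinct linear subspaces and $\dim V_k=d_k$. The candidates are *nested* if $V_1\subset\cdots\subset V_K$.

Let $f(\theta)=D_y(q_y;p_y(\theta))$ be the incomplete-data divergence, and let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. We assume throughout that there are $L=L_n\ge2$ and $\varepsilon=\varepsilon_n\ge1/n$ with the following properties.

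- **(A1)** $d\le L$ and $\operatorname{diam}\Theta\le L$.
- **(A2)** $\log p_y$ and $\log p_{z|y}$ are three times continuously differentiable in $\theta$. Their partial derivatives of orders one to three are bounded by $F(y)\ge1$, uniformly in $\theta$ and $z$. The mean of $F^{16}$ is at most $L$ under $q_y$ and under every $p_y(\theta)$.
- **(A3)** $H^2(p_y(\theta),p_y(\theta'))\ge|\theta-\theta'|^2/L$ on $\Theta$.
- **(A4)** $f$ has a minimizer $\theta^\circ$ at distance at least $1/L$ from the boundary of $\Theta$, and $\min_{\Theta\cap V_k}f\le\varepsilon$ for every $k$.
- **(A5)** $L^{c_0}\varepsilon\to0$, where $c_0$ is a sufficiently large absolute constant.

These conditions allow $d$, $a$ and $R_*$ to grow like small powers of $n$. The second part of (A4) says that the candidates approximate the *observed* distribution. The remark in Appendix A.6 shows that badly fitting candidates may be added for selection.

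The symbol $\tau$ denotes any quantity bounded by $CL^C\varepsilon^c$, with absolute constants $C,c>0$ that may change at each occurrence. There are finitely many occurrences, and $c_0$ is chosen so that all of them tend to zero.

We choose linear coordinates in which $I_y(\theta^\circ)=I$. Put $A=I_{z|y}(\theta^\circ)$, $a=\|A\|$ and $|v|_A^2=v^TAv$. With $P_k$ the orthogonal projection onto $V_k$, define
$$
e_k=\sqrt n(P_k-I)\theta^\circ,\qquad \pi_k=\operatorname{tr}(AP_k),\qquad s_k=2nf(\theta^\circ)+|e_k|^2+d_k+\pi_k .
$$

**Lemma 1.** *Let $u_k=\sqrt n(\hat\theta_k-\theta^\circ)$. On a possibly enlarged probability space there are random variables $\xi\sim N(0,I)$, $c_n$, and $\omega\ge0$ with $E\omega^2\le\tau$, such that for all $k$*
$$
|u_k-e_k-P_k\xi|^2\le\tau s_k+\omega,\qquad|\hat\pi_k-\pi_k|\le\omega,
$$
$$
\bigl|\mathrm{AIC}_{x;y}(k)-c_n-s_k+2e_k^T\xi+|P_k\xi|^2-d_k\bigr|\le\tau s_k+\omega .
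$$

## 3 Complete-data divergence

The observations carry no information about the position of the truth in the data manifold $\{q\,q_y\}$. We therefore take suprema over all conditional densities $q$ with finite risk. By (A2), this set is the same for all estimators with values in $\Theta$.

For such an estimator $\hat\theta$, define a conditional density $\bar p$ and its normalizing constant $N(y)$ by
$$
N(y)\,\bar p(z|y)=\exp E\{\log p_{z|y}(z|y;\hat\theta)\}.
$$
For $\alpha>1$, define the averaged Rényi divergence
$$
\mathcal D_\alpha(g;g')=\frac1{\alpha-1}\int q_y\log\Bigl(\int g^\alpha g'^{\,1-\alpha}dz\Bigr)dy .
$$

**Lemma 2.** *Put $r(\hat\theta)=2n\{Ef(\hat\theta)-\int q_y\log N\}$. Then*
$$
R(\hat\theta;q)=r(\hat\theta)+2nD_x(q\,q_y;\bar p\,q_y).
$$
*For two estimators $\hat\theta,\hat\theta'$, any $t>1$, and $\alpha=t/(t-1)$,*
$$
\sup_q\{R(\hat\theta;q)-tR(\hat\theta';q)\}=r(\hat\theta)-t\,r(\hat\theta')+2n\mathcal D_\alpha(\bar p';\bar p). \tag{2}
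$$

The first identity is the bias–variance decomposition of Heskes (1998). It shows that $r(\hat\theta)$ is the smallest risk on the data manifold. The second follows from the variational formula for Rényi divergence (van Erven and Harremoës, 2014).

The right-hand side of (2) involves only fitted conditional densities. These are close to each other even when $q$ is far from the model, so a local expansion yields conclusions for all $q$.

**Lemma 3.** *Let $\hat\theta=\theta^\circ+u/\sqrt n$ and $\hat\theta'=\theta^\circ+u'/\sqrt n$, where $E|u|^4,E|u'|^4\le\sigma^4$ and $\sigma^2\le\tau n$. Then*
$$
r(\hat\theta)=2nf(\theta^\circ)+E|u|^2+E|u-Eu|_A^2+O(\tau\sigma^2),
$$
$$
2n\mathcal D_\alpha(\bar p';\bar p)=\alpha|Eu-Eu'|_A^2+O(\alpha^2\tau\sigma^2).
$$

Write $r_k=r(\hat\theta_k)$. Lemmas 1 and 3 give
$$
E|u_k|^4=O((1+s_k)^2),\qquad|Eu_k-e_k|^2\le\tau(1+s_k),\qquad r_k=s_k+O(\tau(1+s_k)). \tag{3}
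$$

## 4 Risk functions for model selection

The worst-case cost of choosing candidate $l$ rather than candidate $m$, and the worst-case cost of choosing $l$ from the whole list, are
$$
W_{lm}=\sup_q\frac{R_l(q)}{\min\{R_l(q),R_m(q)\}},\qquad W_l=\sup_q\frac{R_l(q)}{R_*(q)}.
$$
Let $T(x,y)$ be the larger root $t$ of $(t-1)(t-x)=yt$, that is,
$$
T(x,y)=\tfrac12\bigl\{1+x+y+\sqrt{(1+x+y)^2-4x}\bigr\}.
$$
It is nondecreasing in both arguments, and strictly increasing when $y>0$. It satisfies $T(x,y)\ge\max(1,x)$, $T(x,y)=xT(1/x,y/x)$ and $T(1,a)=\kappa(a)$.

**Theorem 1.** *Suppose that $\min_kr_k\to\infty$. Uniformly in $l$ and $m$,*
$$
W_{lm}=(1+o(1))\,T\Bigl(\frac{r_l}{r_m},\frac{|e_l-e_m|_A^2}{r_m}\Bigr),
\qquad\text{and hence}\qquad
\frac{W_{lm}}{W_{ml}}=(1+o(1))\frac{r_l}{r_m}.
$$

The disagreement $|e_l-e_m|_A^2$ about the missing data determines how much can be lost, but it cancels from the comparison of the two choices. The candidate with the smaller *best-case* risk therefore has the smaller *worst-case* risk ratio. This is why a criterion that estimates only a lower bound of the risk can be minimax.

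## 5 Information criteria

As in the efficiency theory for complete data, we limit the number of competitive candidates.

- **(A6)** $\sum_k\exp(-\eta r_k)\to0$ for every $\eta>0$.

For nested candidates, $s_k\ge d_k\ge k-1$, so (A6) is equivalent to $\min_kr_k\to\infty$.

### 5.1 Selection

Let $\hat k$ minimize $\mathrm{AIC}_{x;y}$. We bound both the risk $R(\hat\theta_{\hat k};q)$ of the estimator after selection and the random value $R_{\hat k}(q)$.

**Theorem 2.** *Assume (A6).*

*(a) We have $\max_mW_{\hat km}/W_{m\hat k}\le1+o_p(1)$ and $W_{\hat k}\le(1+o_p(1))\min_lW_l^2$. If $K=2$, then $W_{\hat k}=(1+o_p(1))\min_lW_l$.*

*(b) For nested candidates, uniformly in $q$,*
$$
R(\hat\theta_{\hat k};q)\le(1+o(1))\min\{\kappa(a),R_*(q)\}\,R_*(q).
$$
*The same bound holds for $R_{\hat k}(q)$ with $o_p(1)$ in place of $o(1)$. For general candidates, $R(\hat\theta_{\hat k};q)\le(1+o(1))\kappa(4a)R_*(q)$.*

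Part (a) applies to each individual problem. Between two candidates, $\mathrm{AIC}_{x;y}$ makes the minimax choice, even in comparison with a statistician who knows $q_y$. With more candidates, it is asymptotically efficient for all $q$ whenever any single candidate is.

### 5.2 Averaging

Let $\hat I_y$ and $\hat I_{z|y}$ be the $d\times d$ information matrices at $\hat\theta_{\hat k}$. Put $\Sigma_k=B_k(B_k^T\hat I_yB_k)^{-1}B_k^T$, where the columns of $B_k$ form a basis of $V_k$. Define
$$
\hat\Delta_{kl}=n(\hat\theta_k-\hat\theta_l)^T\hat I_y(\hat\theta_k-\hat\theta_l)+\operatorname{tr}\{\hat I_{z|y}(\Sigma_k-\Sigma_l)\hat I_y(\Sigma_k-\Sigma_l)\}.
$$
For probability vectors $w$ and $0<\nu<1$, our criterion is
$$
C_\nu(w)=\sum_kw_k\mathrm{AIC}_{x;y}(k)-\frac{1-\nu}2\sum_{k,l}w_kw_l\hat\Delta_{kl}.
$$
Let $\hat w$ minimize $C_\nu$, and put $\hat\theta(\hat w)=\sum_k\hat w_k\hat\theta_k$. The limiting case $\nu=1$ is selection by $\mathrm{AIC}_{x;y}$.

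**Theorem 3.** *Assume (A6) and fix $\nu\in(0,1)$. Uniformly in $q$,*
$$
R(\hat\theta(\hat w);q)\le(1+o(1))\Bigl(1+\frac a{1-\nu}\Bigr)R_*(q).
$$
*For nested candidates we also have, uniformly in $q$,*
$$
R(\hat\theta(\hat w);q)\le(1+o(1))\frac{1+\nu}{4(1-\nu)}R_*(q)^2 .
$$

As $\nu\downarrow0$, the constants tend to $1+a$ and $1/4$.

## 6 Lower bounds

One model with a single missing binary label shows that all four constants are optimal. Let $y\in\{-1,1\}^d$, $z\in\{-1,1\}$, $\Theta=[-1,1]^d$, and
$$
p_y(y;\theta)=\prod_{j=1}^d\frac{e^{\theta_jy_j}}{2\cosh\theta_j},\qquad
p_{z|y}(z|y;\theta)=\frac{e^{z\sqrt a\,\theta^Ty}}{2\cosh(\sqrt a\,\theta^Ty)}. \tag{4}
$$
The candidates are $V_1=\{0\}$ and $V_2=\mathbb R^d$. The observed distribution is $q_y=p_y(\theta^\circ)$ with $\theta^\circ=(\sqrt{b/n},0,\ldots,0)^T$. We let $d$, $a$ and $b$ grow no faster than a sufficiently small power of $n$. All eigenvalues of $I_{z|y}I_y^{-1}$ at $\theta^\circ$ are then $a(1+o(1))$.

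Below, an *estimator* $\hat p$ is any data-dependent density for $x$, with risk $R(\hat p;q)$ defined as before. A *selection rule* $\tilde k$ is any data-dependent index. Both may be randomized and may use the knowledge of $q_y$.

**Theorem 4.** *In each of the following cases, model (4) satisfies (A1)–(A6).*

*(a) Fix $a>0$, and let $d\to\infty$ and $b/d\to\infty$. Every estimator satisfies*
$$
\liminf_n\sup_q\frac{R(\hat p;q)}{R_*(q)}\ge1+a .
$$

*(b) Fix $a>0$, and let $d\to\infty$ and $b=(1+a)d$. For every selection rule there is a sequence of $q$ for which $R_{\tilde k}(q)\ge(\kappa(a)-o(1))R_*(q)$ with probability at least $1/2$.*

*(c) Let $d=1$ and $a=b\to\infty$. Every estimator satisfies*
$$
\liminf_n\sup_q\frac{R(\hat p;q)}{R_*(q)^2}\ge\frac14 .
$$
*For every selection rule there is a sequence of $q$ for which $R_{\tilde k}(q)\ge(1-o(1))R_*(q)^2$ with probability at least $1/2$.*

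The quadratic bound has a simple meaning in the normal linear model $y\sim N(\theta,I)$, $z|y\sim N(B\theta,I)$, with $\Theta=\mathbb R^d$ and $q_y=p_y(\theta^\circ)$. There the expansions in Lemmas 1 and 3 are exact, so Theorems 1–3 hold without (A1)–(A5). For nested candidates satisfying (A6), $\mathrm{AIC}_{x;y}$ is therefore consistent for the complete data whenever some candidate has expected divergence $o(n^{-1/2})$.

The threshold $n^{-1/2}$ cannot be raised. Take $d=1$, $V_1=\{0\}$, $V_2=\mathbb R$, $B=n^{1/4}$ and $\theta^\circ=n^{-1/4}$. For each of $q=N(0,1)$ and $q=N(1,1)$, one candidate has expected divergence $O(n^{-1/2})$. The observations have the same distribution in the two cases, so no estimator is consistent in both.

## 7 AIC and PDIO

For $\gamma\ge0$, put $\lambda=(1+\gamma a)/(1+a)$ and
$$
\kappa_\gamma(a)=\begin{cases}T(1/\lambda,\,a),&\gamma\le1,\\ T(\lambda,\,\lambda a),&\gamma\ge1.\end{cases}
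$$

**Theorem 5.** *Consider nested candidates satisfying (A6), and suppose that $a$ converges to a positive limit, again denoted by $a$. If $\tilde k$ minimizes $\mathrm{IC}_\gamma$, then*
$$
\limsup_n\sup_q\frac{R(\hat\theta_{\tilde k};q)}{R_*(q)}\le\kappa_\gamma(a).
$$
*No smaller constant is valid for all such problems. Moreover, $\kappa_\gamma(a)>\kappa(a)$ for every $\gamma\ne1$.*

Table 1 lists some values. For large $a$, the constants of AIC and PDIO are about twice that of $\mathrm{AIC}_{x;y}$.

**Table 1.** Worst-case asymptotic ratio of the risk to $R_*$ for nested candidates.

| Fraction of missing information | 25% | 50% | 75% | 90% |
|---|---|---|---|---|
| AIC | 2.00 | 3.41 | 7.46 | 19.49 |
| PDIO | 2.06 | 3.58 | 7.77 | 19.90 |
| $\mathrm{AIC}_{x;y}$ | 1.77 | 2.62 | 4.79 | 10.91 |
| $C_\nu$ as $\nu\downarrow0$, and the lower bound for all estimators | 1.33 | 2.00 | 4.00 | 10.00 |

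When $a$ is unbounded, AIC admits no bound in terms of $R_*$ alone. In (4), take $d=1$, let $a$ be a small power of $n$, and let $b\to\infty$ arbitrarily slowly. AIC selects candidate 2 with probability tending to one, and $R_2(q)\ge r_2\sim a$. However, $R_1(q)\sim b$ when $q$ is uniform.

## 8 Concluding remarks

With an arbitrary distribution of the missing data, the best candidate cannot in general be matched. The unavoidable factor is $1+a$, the reciprocal of the smallest fraction of observed information. For nested candidates, penalizing the missing information also keeps the risk below the square of the oracle risk, both measured on the scale $2nD_x$.

The results are limited to regular, identifiable models, and we have not optimized the exponent $c_0$. They do not cover mixtures with redundant components, where $I_y$ is singular. For selection rules, the lower bounds $\kappa(a)$ and $R_*^2$ are statements in probability. For the expected risk of a general selection rule we have proved only the bounds $1+a$ and $R_*^2/4$, which hold for all estimators.

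A sample of complete observations would reveal part of $q_{z|y}$. It remains to find how the optimal factor decreases from $1+a$ to one as that sample grows.

## Appendix A Technical details

We write $X\lesssim Y$ for $X\le CL^CY$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The symbols $O(\cdot)$ and $o(\cdot)$ hide no powers of $L$. They are uniform in the candidate indices and in $q$.

### A.1 Proof of Lemma 1

The Cauchy–Schwarz inequality gives
$$
\Bigl|\int g(p-p')\Bigr|^2\le2H^2(p,p')\int g^2(p+p'),\qquad
H^2(p_y(\theta),p_y(\theta+v))\le\frac14\int_0^1v^TI_y(\theta+xv)v\,dx .
$$
With (A2), these show that $I_y$ and $I_{z|y}$ are Lipschitz with constants $\lesssim1$. By (A3), all eigenvalues of $I_y$ are at least $4/L$ on $\Theta$. Hence the normalization $I_y(\theta^\circ)=I$ only replaces $L$ by a power of $L$. Also $a\lesssim1$ and $\hat\pi_k\lesssim1$.

Let $i(y)$ be the Fisher information of $p_{z|y}(\cdot|y;\theta)$ at $\theta^\circ$. We have $\nabla f(\theta^\circ)=0$ and $H^2(q_y,p_y(\theta^\circ))\le\varepsilon$. The first inequality above therefore gives
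$$
\nabla^2f(\theta^\circ)=I+O(\tau),\qquad\operatorname{Var}_{q_y}\nabla\log p_y(\theta^\circ)=I+O(\tau),\qquad\int q_y\,i=A+O(\tau). \tag{5}
$$
By (A3) and the triangle inequality, $|\theta-\theta^\circ|^2\lesssim f(\theta)$. Thus (A4) implies $s_k\lesssim n\varepsilon$.

*Quadratic expansion.* Let $\mathbb G_n$ be the empirical process, and put $S=\mathbb G_n\nabla\log p_y(\theta^\circ)$. Let $M$ be one plus the supremum of $|\mathbb G_ng|$ over all first and second partial derivatives $g$ of $\log p_y(\cdot\,;\theta)$, $\theta\in\Theta$.

For a class with envelope $F$ and uniform entropy integral $J$, Theorem 2.14.1 of van der Vaart and Wellner (1996) gives $\|\sup|\mathbb G_ng|\|_p\le C_pJ\|F\|_p$ for $p\ge2$. Our class is Lipschitz in $\theta$ with constant $\sqrt d\,F$, so $J\lesssim1$ and $\|M\|_{16}\lesssim1$.

For $u=\sqrt n(\theta-\theta^\circ)$, Taylor's formula gives
$$
\bigl|-2\{\ell_y(\theta)-\ell_y(\theta^\circ)\}-|u|^2+2S^Tu\bigr|\lesssim\bigl(\tau+|\theta-\theta^\circ|+M/\sqrt n\bigr)|u|^2. \tag{6}
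$$
Comparing $\hat\theta_k$ with the minimizer of $f$ on $\Theta\cap V_k$ gives $f(\hat\theta_k)\lesssim\varepsilon+M/\sqrt n$.

Let $\mathcal E=\{M\le n^{1/4}\}$. On $\mathcal E$, both $\hat\theta_k$ and the point $\theta^\circ+u_k^*/\sqrt n\in V_k$, where $u_k^*=e_k+P_kS$, lie within $\tau$ of $\theta^\circ$. In particular, the latter point belongs to $\Theta$. For $\theta\in V_k$,
$$
|u|^2-2S^Tu=|u-u_k^*|^2+|e_k|^2-2e_k^TS-|P_kS|^2 .
$$
Apply (6) at the two points, and use the fact that $\hat\theta_k$ maximizes $\ell_y$. We obtain $|u_k-u_k^*|^2\le\tau|u_k^*|^2$ and
$$
-2\{\ell_y(\hat\theta_k)-\ell_y(\theta^\circ)\}=|e_k|^2-2e_k^TS-|P_kS|^2+O(\tau|u_k^*|^2).
$$
On $\mathcal E$ we also have $|u_k^*|^2\lesssim s_k+M^2$ and $\hat\pi_k=\pi_k+O(\tau)$.

*Normal approximation.* We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Let $S$ be a sum of independent centered $d$-vectors whose third absolute moments add up to $\beta$, and let $\delta>0$. Then there is $S'\sim N(0,\operatorname{Var}S)$ with
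$$
P(|S-S'|>3\delta)\le CB(1+|\log B|/d),\qquad B=\beta d\delta^{-3}.
$$
Here $\beta\lesssim n^{-1/2}$, and we take $\delta=n^{-1/8}$. Since $\|S-S'\|_{16}\lesssim1$, Hölder's inequality gives $\|S-S'\|_8\le\tau$. By (5), the vector $\xi=(\operatorname{Var}S)^{-1/2}S'$ satisfies $\|S-\xi\|_8\le\tau_0$ for some $\tau_0>0$ of type $\tau$.

Replacing $S$ by $\xi$ in the expansion of $\ell_y(\hat\theta_k)$ costs at most
$$
\tau_0|e_k|^2+|S-\xi|^2/\tau_0+|S-\xi|(|S|+|\xi|).
$$
The last two terms have $L^2$ norm at most $\tau$ and are put into $\omega$. The replacement in $u_k^*$ is handled in the same way. This proves the lemma on $\mathcal E$, with $c_n=-2\ell_y(\theta^\circ)-2nf(\theta^\circ)$.

Outside $\mathcal E$, all the left-hand sides are $\lesssim nM+|\xi|^2$. Since $\|M\|_{16}\lesssim1$, we have $P(\mathcal E^c)\lesssim n^{-4}$ and $\|(nM+|\xi|^2)1_{\mathcal E^c}\|_2\le\tau$. Adding this term, times the implied constant, to $\omega$ completes the proof. ∎

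### A.2 Proof of Lemma 2

Fix $y$, and write $D$ for the divergence in $z$. By the definition of $\bar p$,
$$
E\,D(q;p_{z|y}(\hat\theta))=D(q;\bar p)-\log N(y).
$$
The chain rule for $D_x$ gives the first identity. Next, let $q^*\propto\bar p'^{\,\alpha}\bar p^{1-\alpha}$. Expanding the logarithms gives
$$
D(q;\bar p)-tD(q;\bar p')=-(t-1)D(q;q^*)+(t-1)\log\int\bar p'^{\,\alpha}\bar p^{1-\alpha}dz .
$$
The maximum is attained at $q=q^*$, and $t-1=1/(\alpha-1)$. Integration over $y$ proves (2). ∎

### A.3 Proof of Lemma 3

By (5) and Taylor's formula, $2nEf(\hat\theta)=2nf(\theta^\circ)+E|u|^2+O(\tau\sigma^2)$.

Fix $y$. Let $E^\circ$ and $\operatorname{Var}^\circ$ refer to $z\sim p_{z|y}(\theta^\circ)$, and put
$$
g=E\log p_{z|y}(\hat\theta)-\log p_{z|y}(\theta^\circ).
$$
Define $g'$ in the same way from $\hat\theta'$. Uniformly in $z$, we have $|g|,|g'|\lesssim F\sigma/\sqrt n$. Taylor's formula and the information identities give
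$$
E^\circ g\approx-\frac{E(u^Ti\,u)}{2n},\qquad\operatorname{Var}^\circ g\approx\frac{(Eu)^Ti\,(Eu)}n,\qquad\operatorname{Var}^\circ(g-g')\approx\frac{(Eu-Eu')^Ti\,(Eu-Eu')}n .
$$
The errors are $\lesssim F^3\sigma^3n^{-3/2}$. With an error of the same order,
$$
\log N=\log E^\circ e^g\approx E^\circ g+\tfrac12\operatorname{Var}^\circ g .
$$
Multiplying by $-2n$ and integrating with the help of (5) proves the first formula.

For the second, let $\psi(x)=\log\int\bar p'^{\,x}\bar p^{1-x}dz$. Since $\psi(0)=\psi(1)=0$, there is $x_*\in[0,\alpha]$ with
$$
\psi(\alpha)/(\alpha-1)=\alpha\psi''(x_*)/2 .
$$
Here $\psi''(x_*)$ is the variance of $g-g'$ after tilting $p_{z|y}(\theta^\circ)$ by $\exp\{x_*g'+(1-x_*)g\}$. The derivative of a variance along an exponential tilt is a third cumulant. Thus
$$
|\psi''(x_*)-\operatorname{Var}^\circ(g-g')|\lesssim\alpha F^3\sigma^3n^{-3/2}.
$$
Integration over $y$ finishes the proof. ∎

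### A.4 Proof of Theorem 1

Put $x=r_l/r_m$, $y=|e_l-e_m|_A^2/r_m$ and $t_0=T(x,y)$. Fix $\eta>0$. By (2), (3) and Lemma 3, uniformly for $t\ge1+\eta$,
$$
r_m^{-1}\sup_q(R_l-tR_m)=\phi(t)+o(1+x),\qquad\phi(t)=x-t+\frac{yt}{t-1}.
$$
The function $\phi$ has slope at most $-1$. If $t_0>1$, then $\phi(t_0)=0$. If $t_0=1$, then $\phi(t)\le1-t$. In both cases $\phi((1+\eta)t_0)\le-\eta t_0$. Since $t_0\ge\max(1,x)$, we get $W_{lm}\le(1+\eta)t_0$ for large $n$.

If $t=t_0/(1+\eta)$ is at least $1+\eta$, then $\phi(t)\ge\eta t$, and so $W_{lm}\ge t$ for large $n$. Otherwise $W_{lm}\ge1\ge t_0/(1+\eta)^2$. This proves the first formula. The second follows from $T(x,y)=xT(1/x,y/x)$. ∎

### A.5 Data-dependent weights

From now on we assume (A6). By (3), it holds with $s_k$ in place of $r_k$. For fixed $\eta\in(0,1)$, the symbol $\Xi$ denotes a nonnegative random variable with $E\Xi^2\to0$, which may change from line to line.

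Call $X_{kl}=g_{kl}^T\xi+\xi^TQ_{kl}\xi-\operatorname{tr}Q_{kl}$ a *noise array* if the vectors $g_{kl}$ and the symmetric matrices $Q_{kl}$ are nonrandom and satisfy
$$
\|Q_{kl}\|=O(1),\qquad|g_{kl}|^2+\operatorname{tr}Q_{kl}^2=O(s_k+s_l).
$$
The normal tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) give
$$
P(|X_{kl}|>h)\le4\exp[-c\min\{h^2/(s_k+s_l),h\}].
$$
For $h=\eta(s_k+s_l)+x$ with $x\ge0$, this is at most $4e^{-c_\eta(s_k+s_l+x)}$. Summing over $k,l$ and using (A6) yields
$$
|X_{kl}|\le\eta(s_k+s_l)+\Xi\qquad\text{for all }k,l. \tag{7}
$$
In particular, Lemma 1 implies
$$
|\mathrm{AIC}_{x;y}(k)-c_n-s_k|\le\eta s_k+\Xi\qquad\text{for all }k. \tag{8}
$$

Define
$$
v_k=\bigl(\sqrt{2nf(\theta^\circ)},\ e_k,\ (I+A)^{1/2}P_k\bigr),
$$
with the Frobenius inner product in the last component. Then $|v_k|^2=s_k$. Let $v(w)$, $e(w)$ and $P(w)$ be the $w$-averages of $v_k$, $e_k$ and $P_k$, and put $s(w)=|v(w)|^2$.

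**Lemma 4.** *Let $w$ be any data-dependent probability vector, and let $m$ be a nonrandom index. Put $\bar s=\sum_kw_ks_k$ and $h=e(w)-e_m$, and assume that $\|\bar s\|_2=O(s_m)$. For $t>1$ bounded away from one, let $\alpha=t/(t-1)$ and*
$$
\Phi(t)=\sup_q\{R(\hat\theta(w);q)-tR_m(q)\}.
$$
*Then*
$$
\Phi(t)\le Es(w)+\alpha E|h|_A^2-ts_m+o((t+a)s_m). \tag{9}
$$
*If in addition $E|h|_A^2=O(s_m^2)$, then*
$$
\Phi(t)\le\alpha E|h|_A^2-ts_m+o((t+s_m)s_m). \tag{10}
$$

*Proof.* Put $u=\sum_kw_ku_k$ and $\bar u=e(w)+P(w)\xi$. Lemma 1 and convexity give $|u-\bar u|^2\le\tau\bar s+\omega$ and $\|u\|_4^2\lesssim s_m$. Lemmas 2 and 3, together with (3), now give
$$
\Phi(t)=2nf(\theta^\circ)+E|\bar u|^2+E|\bar u-E\bar u|_A^2+\alpha|E\bar u-e_m|_A^2-ts_m+O(\tau ts_m). \tag{11}
$$

The variables $(e_k+P_k\xi)^T(I+A)(e_l+P_l\xi)/(1+a)$, once centered, form a noise array. Multiply (7) by $w_kw_l$, sum, and take expectations. Since $\eta$ is arbitrary,
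$$
2nf(\theta^\circ)+E|\bar u|^2+E|\bar u|_A^2=Es(w)+E|e(w)|_A^2+o((1+a)s_m).
$$
For a unit vector $g$, apply (7) with $l=k$ to $\sqrt{s_k}\,g^TP_k\xi$. This gives $|g^TP(w)\xi|\le2\eta\sqrt{\bar s}+\Xi$, with a bound on $E\Xi^2$ that is uniform in $g$. Hence $|E\bar u-Ee(w)|=o(\sqrt{s_m})$.

Substituting these two facts in (11) gives
$$
\Phi(t)=Es(w)+E|h|_A^2+(\alpha-1)|Eh|_A^2-ts_m+o((t+a)s_m).
$$
Jensen's inequality proves (9).

For (10), note that $2nf(\theta^\circ)+E|\bar u|^2=O(s_m)$ by (7). The next two terms in (11) add up to at most $\alpha E|h+P(w)\xi|_A^2$. Put $a_k=\|P_kAP_k\|$, so that $a_k\le\pi_k\le s_k$. When $a_k>0$, apply (7) to $(|P_k\xi|_A^2-\pi_k)/a_k$. In all cases we obtain
$$
|P_k\xi|_A\le\sqrt{2\eta}\,s_k+\sqrt{s_k}\,(1+\sqrt\Xi).
$$
By the triangle inequality and concavity of the square root,
$$
|P(w)\xi|_A\le\sqrt{2\eta}\,\bar s+\sqrt{\bar s}\,(1+\sqrt\Xi).
$$
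So $|P(w)\xi|_A$ has $L^2$ norm $o(s_m)$, and (10) follows. ∎

### A.6 Proof of Theorem 2

By (8), $(1-\eta)s_{\hat k}\le(1+\eta)s_m+2\Xi$ for every $m$. Therefore
$$
r_{\hat k}/\min_kr_k\to1\ \text{in probability},\qquad\|\max(s_{\hat k},s_m)\|_2\le(1+o(1))s_m. \tag{12}
$$

(a) The first assertion follows from (12) and Theorem 1. For every $l$,
$$
W_{\hat k}\le W_{\hat kl}W_l\le(1+o_p(1))W_{l\hat k}W_l\le(1+o_p(1))W_l^2 .
$$
For $K=2$, use $W_1=W_{12}$ and $W_2=W_{21}$.

(b) For nested candidates, $e_k-e_m\in V_{\max(k,m)}$, and
$$
|e_k-e_m|^2=\bigl||e_k|^2-|e_m|^2\bigr|\le\max(s_k,s_m).
$$
On $V_j$, the form $|\cdot|_A^2$ is at most $\min(a,s_j)|\cdot|^2$. Hence
$$
|e_k-e_m|_A^2\le\min\{a,\max(s_k,s_m)\}\,\max(s_k,s_m). \tag{13}
$$

Apply Lemma 4 with $w$ the vertex $\hat k$. First take $t=(1+\eta)\kappa(a)$. The identity $(\kappa-1)^2=a\kappa$ gives $1+\alpha a\le\kappa(a)$. By (9), (12) and (13), $\Phi(t)<0$ for large $n$.

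Next take $t=(1+\eta)s_m$, so that $\alpha\to1$. Since $E|h|_A^2\le(1+o(1))s_m^2$, inequality (10) again gives $\Phi(t)<0$.

Both conclusions are uniform in $m$. For each $q$, choose $m$ with $R_m(q)=R_*(q)$, and use $s_m=(1+o(1))r_m\le(1+o(1))R_*(q)$. This proves the bound on $R(\hat\theta_{\hat k};q)$.

For $R_{\hat k}(q)$, put $y=\min(a,r_m)$. Theorem 1, (12) and (13) give $W_{\hat km}\le(1+o(1))T(c,cy)$ for some $c\ge1$ with $c\to1$ in probability. The defining equation of $T$ shows that $T(c,cy)\le c\kappa(y)$. Finally, $\kappa(r_m)\le r_m+2$.

For general candidates, replace (13) by $|e_k-e_m|_A^2\le4a\max(s_k,s_m)$. ∎

*Remark.* Suppose that only some candidates satisfy $\min f\le\varepsilon$. On $\mathcal E$, the difference between $\mathrm{AIC}_{x;y}(k)-c_n$ and $2n\min_{\Theta\cap V_k}f$ is $\lesssim n^{3/4}$. So the selected model lies in the sublist with $\min f\le\varepsilon+n^{-1/5}$. Changing an estimator on $\mathcal E^c$ changes its risk by $\lesssim n^{-3}$, uniformly in $q$. Thus Theorem 2(b) remains valid, with (A6) and $R_*$ referring to that sublist.

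### A.7 Proof of Theorem 3

On $\mathcal E$ we have $\hat I_y=I+O(\tau)$, $\hat I_{z|y}=A+O(\tau)$ and $\Sigma_k=P_k+O(\tau)$. Outside $\mathcal E$ we have $\hat\Delta_{kl}\lesssim n$. By Lemma 1, after enlarging $\omega$,
$$
\hat\Delta_{kl}=|e_k-e_l+(P_k-P_l)\xi|^2+\operatorname{tr}\{A(P_k-P_l)^2\}+O(\tau(s_k+s_l)+\omega).
$$
The first two terms equal $|v_k-v_l|^2$ plus a noise array. Hence
$$
\bigl|\hat\Delta_{kl}-|v_k-v_l|^2\bigr|\le\eta(s_k+s_l)+\Xi. \tag{14}
$$

Write $w=\hat w$ and $v=v(w)$, and put $U=\sum_kw_k|v_k-v|^2$. Then
$$
\bar s=s(w)+U,\qquad\sum_{k,l}w_kw_l|v_k-v_l|^2=2U,\qquad\sum_lw_l|v_m-v_l|^2=|v-v_m|^2+U .
$$
The derivative of $C_\nu$ at $w$ toward the vertex $m$ is nonnegative:
$$
\sum_kw_k\mathrm{AIC}_{x;y}(k)+(1-\nu)\Bigl(\sum_lw_l\hat\Delta_{ml}-\sum_{k,l}w_kw_l\hat\Delta_{kl}\Bigr)\le\mathrm{AIC}_{x;y}(m).
$$
Inserting (8) and (14), we obtain
$$
G:=\nu\bar s+(1-\nu)\{s(w)+|v-v_m|^2\}\le(1+2\eta)s_m+4\eta\bar s+\Xi .
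$$
Since $\bar s\le G/\nu$ and $\eta$ is arbitrary, $\|G\|_2\le(1+o(1))s_m$. As $\bar s\ge s(w)$, it follows that
$$
\|\bar s\|_2=O(s_m),\qquad E\{s(w)+(1-\nu)|v-v_m|^2\}\le(1+o(1))s_m. \tag{15}
$$

*The first bound.* Put $a'=a/(1-\nu)$ and $t=(1+\eta)(1+a')$. Then $\alpha a'\le1+a'$ and $|h|_A^2\le a'(1-\nu)|v-v_m|^2$. By (15),
$$
Es(w)+\alpha E|h|_A^2\le(1+a')(1+o(1))s_m .
$$
Inequality (9) gives $\Phi(t)<0$ for large $n$, as required.

*The second bound.* Let the candidates be nested. For $j=2,\ldots,K$, define
$$
c_j=\sum_{k\ge j}w_k,\qquad\beta_j=|e_j-e_{j-1}|^2,\qquad\zeta_j=\operatorname{tr}\{(I+A)(P_j-P_{j-1})\}.
$$
The vectors $e_j-e_{j-1}$ are mutually orthogonal, and $|e_j-e_{j-1}|_A^2\le\beta_j\zeta_j$. Moreover,
$$
h=-\sum_{j\le m}(1-c_j)(e_j-e_{j-1})+\sum_{j>m}c_j(e_j-e_{j-1}).
$$
Put
$$
X=\sum_{j\le m}(1-c_j)^2\beta_j+\sum_{j>m}c_j^2\zeta_j,\qquad Y=\sum_{j\le m}\zeta_j+\sum_{j>m}\beta_j\le s_m .
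$$
The triangle and Cauchy–Schwarz inequalities give $|h|_A^2\le XY\le Xs_m$. On the other hand, a direct calculation gives
$$
\langle v,v-v_m\rangle=X-\sum_{j\le m}c_j(1-c_j)\zeta_j-\sum_{j>m}c_j(1-c_j)\beta_j\ge X-\frac{s_m}4 .
$$
Since $2\langle v,v-v_m\rangle=s(w)+|v-v_m|^2-s_m$, inequality (15) implies
$$
EX\le\Bigl\{\frac14+\frac\nu{2(1-\nu)}+o(1)\Bigr\}s_m=\Bigl\{\frac{1+\nu}{4(1-\nu)}+o(1)\Bigr\}s_m .
$$
Apply (10) with $t=(1+\eta)s_m(1+\nu)/\{4(1-\nu)\}$, and conclude as in Appendix A.6. ∎

### A.8 Proof of Theorem 4

In model (4), the derivatives in (A2) are bounded by a polynomial in $d$ and $a$. The Hellinger affinity factorizes over coordinates, so $H^2\ge c\min(1,|\theta-\theta'|^2)$. Thus (A1)–(A5) hold with $L$ polynomial in $d$ and $a$, and with $\varepsilon=b/n$. By (3),
$$
r_1\sim b,\qquad r_2\sim(1+a)d,\qquad|e_1-e_2|_A^2\sim ab ,
$$
which also gives (A6).

For fixed real $\rho$, let $q^\rho=p_{z|y}(\rho\theta^\circ)$. Candidate 1 has no free parameter, and direct expansion gives
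$$
R_1(q^\rho)\sim b(1+\rho^2a).
$$
The density $q^1$ is the $\bar p$ of the constant estimator $\theta^\circ$. The conditional Kullback–Leibler divergence is at most $\mathcal D_2$, and $e_2=0$. Lemmas 2 and 3 and (3) therefore give
$$
R_2(q^1)\sim(1+a)d .
$$

Under $q^\rho$, the conditional mean of $z$ is $\mu_\rho(y)=y_1\tanh(\rho\sqrt{ab/n})$, where $y_1$ is the first coordinate of $y$. Let $\hat\mu(y)$ be the conditional mean under $\hat p$. The chain rule and Pinsker's inequality give
$$
R(\hat p;q^\rho)\ge nE\int q_y(\mu_\rho-\hat\mu)^2 .
$$
The law of $\hat\mu$ does not depend on $\rho$. By Minkowski's inequality,
$$
\sqrt{R(\hat p;q^\rho)}+\sqrt{R(\hat p;q^1)}\ge(1-o(1))\,|1-\rho|\sqrt{ab}. \tag{16}
$$

(a) It suffices to consider a subsequence along which $R(\hat p;q^1)/R_*(q^1)$ is bounded. There $R(\hat p;q^1)=O(d)=o(b)$. Take $\rho=-1/a$. Then (16) gives
$$
R(\hat p;q^\rho)\ge(1-o(1))\,b(1+a)^2/a,
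$$
whereas $R_*(q^\rho)\le(1+o(1))\,b(1+a)/a$.

(b) By Theorem 1, both $W_{12}$ and $W_{21}$ tend to $\kappa(a)$. The law of $\tilde k$ does not depend on $q$, so some index $l$ has probability at least $1/2$ under every $q$. Choose $q$ nearly attaining $W_l$.

(c) Both $R_*(q^0)$ and $R_*(q^1)$ are at most $(1+o(1))a$. By (16) with $\rho=0$, one of $R(\hat p;q^0)$ and $R(\hat p;q^1)$ is at least $(1-o(1))a^2/4$.

Applying (16) to each of the two MLEs shows that $R_1(q^1)$ and $R_2(q^0)$ are at least $(1-o(1))a^2$. The assertion on selection rules now follows as in (b). ∎

### A.9 Proof of Theorem 5

Put $s_k^\gamma=s_k+(\gamma-1)\pi_k$. By Lemma 1 and (8),
$$
|\mathrm{IC}_\gamma(k)-c_n-s_k^\gamma|\le\eta s_k+\Xi .
$$
Since $\pi_k\le ad_k$, the ratio $s_k^\gamma/s_k$ lies between $1$ and $\lambda$, up to $o(1)$. Hence $\|s^\gamma_{\tilde k}\|_2\le(1+o(1))s_m^\gamma$, and $\|s_{\tilde k}\|_2=O(s_m)$. Nestedness gives $|h|^2\le\max(s_{\tilde k}^\gamma,s_m^\gamma)$.

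The argument for (12) then yields
$$
Es_{\tilde k}\le(x+o(1))s_m,\qquad E|h|_A^2\le(y+o(1))s_m,
$$
where $(x,y)=(1/\lambda,a)$ for $\gamma\le1$, and $(x,y)=(\lambda,\lambda a)$ for $\gamma\ge1$. For fixed $t>T(x,y)$ we have $x+\alpha y<t$. So (9) proves the upper bound.

For sharpness, use model (4) with $a$ fixed and $d\to\infty$. Then $s_1^\gamma\sim b$ and $s_2^\gamma\sim(1+\gamma a)d$.

- If $\gamma\ge1$, take $b=(1-\eta)(1+\gamma a)d$. The criterion selects $l=1$ with probability tending to one.
- If $\gamma<1$, take $b=(1+\eta)(1+\gamma a)d$. The criterion selects $l=2$ with probability tending to one.

Let $m$ be the other index. By (3) and Hölder's inequality, $E|u_{\tilde k}-u_l|^2=o(d)$. Lemmas 2 and 3 show that replacing $\hat\theta_l$ by $\hat\theta_{\tilde k}$ changes $\sup_q\{R(\cdot\,;q)-tR_m(q)\}$ by $o(d)$ for each fixed $t>1$. Thus the proof of Theorem 1 applies to $\hat\theta_{\tilde k}$.

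As $n\to\infty$ and then $\eta\to0$, the pair $(r_l/r_m,\,|e_l-e_m|_A^2/r_m)$ tends to $(x,y)$. This proves that $T(x,y)=\kappa_\gamma(a)$ cannot be reduced.

Finally, $\gamma\ne1$ implies $x>1$ and $y\ge a$. Hence $\kappa_\gamma(a)>T(1,a)=\kappa(a)$. ∎
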